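# Beyond Hidden Convexity: the Single Reverse Polar Problem over Two Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Single Reverse Polar problem (SRP) with a linear objective function and two ellipsoids in $\mathbb R^n$, $n\ge3$. We show that the largest number of isolated optimal solutions of a regular instance is $\Theta(n)$. Among regular instances with finitely many optimal solutions, the worst order of growth of the objective function is also $\Theta(n)$. In the canonical DC case these quantities are at most 2 and 4. The lower bounds come from explicit instances whose value function is Lipschitz at 0, and they have two algorithmic consequences. The approximate optimality test with tolerance $\delta$ may accept points at distance of order $\delta^{1/(2J)}$ from the optimal set, where $J=\lfloor (n-1)/2\rfloor$. Moreover, from a suitable initial value, an exact oracle combined with an ideal local search may need $J$ iterations.

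**Keywords:** *Single reverse polar problems, trust region problems, error bounds, rational interpolation*

**AMS Subject Classification:** *90C26, 90C20, 90C31*

## 1 Introduction

The Single Reverse Polar problem

$$(SRP)\qquad \min\{f(x)+g(w)\ \mid\ x\in\Omega,\ w\in\Gamma,\ wx\ge\alpha\}$$

was introduced by Bigi, Frangioni and Zhang [1]. Here $f,g$ are convex, $\Omega,\Gamma\subset\mathbb R^n$ are convex bodies, and $wx$ is the scalar product. The canonical DC problem (CDC) is the case where $f$ is linear, $g\equiv0$, $\alpha=1$ and $0\in\operatorname{int}\Gamma$ [2]. The algorithms of [1] rely on an oracle for a global optimality condition. Theorem 3.1 of [1] bounds the error in the optimal *value* linearly in the tolerance of the oracle, and Section 5.5 proposes a local search to speed up convergence.

In this paper we ask how much more can be obtained for very simple data: two ellipsoids and a linear objective function. In this setting (CDC) inherits the hidden convexity of the trust region problem. It has at most two isolated optimal solutions, and a small error in the value forces a small error in the *solution*, with an exponent independent of $n$. We show that a linear term $g(w)$ is enough to destroy both properties, and we determine the extent of the loss up to constant factors.

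The closest results concern quadratic programs with few constraints. The global and local solutions of the trust region problem are described in [3, 4], and Jiang and Li [5] proved that its order of growth is at most four. Local minimizers of some generalizations are counted in [6, 7]. Degtyarev, Itenberg and Kharlamov [8] proved that an intersection of three *unrestricted* real quadrics can have $\Theta(n^2)$ components, but this does not cover the special quadrics of (SRP). The general formula of Nie and Ranestad [9] gives order $n^2$ critical points for a linear function on three generic quadrics, and the general bound on growth exponents in [10] is exponential in $n$. We are not aware of earlier lower bounds for our class that grow with $n$, or of linear upper bounds. Our construction uses two classical ideas: multipoint Padé approximation of Markov functions [11], and the phase argument behind the Hermite–Biehler and Foster theorems [12]. The variant we need is proved in full.

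The paper is organized as follows. Section 2 states the main theorem and treats (CDC). Sections 3 and 4 prove the lower and the upper bounds. Section 5 gives the consequences for the algorithms of [1], and Section 6 concludes.

## 2 The Problem over Two Ellipsoids

We write $z=(x,w)$ and $F(z)=f(x)+g(w)$, and we denote the optimal value by $\gamma^*$ and the optimal set by $Z^*$. As in [1], we assume that there is a *low point* $\bar z\in\operatorname{int}(\Omega\times\Gamma)$ with $F(\bar z)<\gamma^*$. We set

$$R(\gamma)=\{z\in\Omega\times\Gamma\mid F(z)\le\gamma\},\qquad A_\alpha=\{z\mid wx\ge\alpha\}.$$

The oracle problem and the value function are

$$v(OC_\gamma)=\max\{wx-\alpha\mid z\in R(\gamma)\},\qquad \phi(\delta)=\inf\{F(z)\mid z\in\Omega\times\Gamma,\ wx>\alpha+\delta\}.$$

The instance is *regular* if $\phi(0)=\gamma^*$. We use two results of [1]. First, $v(OC_\gamma)\le\delta$ if and only if $\gamma\le\phi(\delta)$ [1, Proposition 3.1]. Second, if some $(x^*,w^*)\in Z^*$ satisfies

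$$w^*x^\circ>\alpha\quad\text{for some }x^\circ\in\Omega,\tag{1}$$

then the instance is regular and $\phi(\delta)-\gamma^*=O(\delta)$ as $\delta\downarrow0$ [1, Theorem 3.1].

Let $\mathcal E_n$, $n\ge3$, be the class of regular instances in which $\Omega$ and $\Gamma$ are full-dimensional ellipsoids and $f,g$ are linear. If $Z^*$ is finite, the *order* of the instance is the infimum of the numbers $q>0$ such that, for some $C$,

$$\operatorname{dist}(z,Z^*)\le C\,(F(z)-\gamma^*)^{1/q}\qquad\text{for all feasible }z.$$

Constants denoted by $C$ or hidden in $O(\cdot)$ may depend on the instance.

**Theorem 2.1** *Let $n\ge3$ and $J=\lfloor (n-1)/2\rfloor$.*

*(i) Every instance in $\mathcal E_n$ has at most $26n+6$ isolated optimal solutions. If $Z^*$ is finite, its order is at most $26n+7$.*

*(ii) Some instance in $\mathcal E_n$ has exactly $2J$ optimal solutions. Another has exactly two optimal solutions and order at least $2J$. In both, $\alpha=1$, $\Omega$ is a ball, $0\in\operatorname{int}\Omega\cap\operatorname{int}\Gamma$, and (1) holds at every optimal solution.*

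The instances in (ii) therefore differ from (CDC) only by the linear function $g$. The following lemma reduces the analysis to the section $K=\{z\in\Omega\times\Gamma\mid F(z)=\gamma^*\}$.

**Lemma 2.1** *For every instance in $\mathcal E_n$:*

*(a) $K$ contains an interior point of $\Omega\times\Gamma$;*

*(b) $wx\le\alpha$ on $R(\gamma^*)$, with equality exactly on $Z^*\subseteq K$;*

*(c) every $z\in\Omega\times\Gamma$ with $F(z)\ge\gamma^*$ is within distance $C(F(z)-\gamma^*)$ of $K$.*

*In particular, if $Z^*$ is finite and $\operatorname{dist}(z,Z^*)^q\le C(\alpha-wx)$ on $K$ for some $q\ge1$, then the order is at most $q$.*

**Proof.** By regularity some interior point is feasible, so it has $F\ge\gamma^*$. The segment joining it to $\bar z$ gives (a). If a point of $R(\gamma^*)$ had $wx>\alpha$, a short step towards $\bar z$ would give a feasible value below $\gamma^*$; this proves (b). For (c), move $z$ towards $\bar z$ until $F=\gamma^*$. If $z$ is feasible, the resulting point has $\alpha-wx\le C(F(z)-\gamma^*)$, which gives the last claim. □

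**Proposition 2.1** *An instance of (CDC) in $\mathcal E_n$ has at most two isolated optimal solutions. If $Z^*$ is finite, its order is at most 4.*

**Proof.** The polar of $\Gamma$ is an ellipsoid $\{h\le0\}$, with $h$ a strictly convex quadratic function. A point $x\in\Omega$ is part of a feasible pair if and only if $h(x)\ge0$. For $x\ne0$, let $w(x)$ be the unique maximizer of $wx$ over $\Gamma$; this is a smooth function of $x$.

By Lemma 2.1, $Z^*=\{(x,w(x))\mid x\in X^*\}$, where $X^*$ is the set of maximizers of $h$ over the $(n-1)$-dimensional ellipsoid $\{x\in\Omega\mid f(x)=\gamma^*\}$, and the maximum is 0. This is a nonconvex trust region problem. Hence $X^*$ is the intersection of the relative boundary of that ellipsoid with an affine subspace [3], so it has at most two isolated points. Moreover, $\operatorname{dist}(x,X^*)\le C(-h(x))^{1/4}$ on the ellipsoid [5].

Take $(x,w)\in K$ with $\varepsilon=1-wx$ small. Then $-h(x)\le C\varepsilon$. Also $w(x)x-wx\le\varepsilon$, so $\|w-w(x)\|\le C\sqrt\varepsilon$ because $\Gamma$ is an ellipsoid. Thus $\operatorname{dist}((x,w),Z^*)\le C\varepsilon^{1/4}$, and Lemma 2.1 applies. □

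## 3 Instances with Prescribed Degeneracy

A Lagrangian bound will reduce our instances to a rational function $m$ of the product of two multipliers. If $m$ were a certain irrational function $m_*$, the bound would be constant along a curve. We choose $m\le m_*$, with prescribed points of contact.

### 3.1 An Interpolation Lemma

For $\xi\in[0,1)$ let

$$p(\xi)=\frac12+\frac1{2(1-\xi^2)},\qquad m_*=\frac32+\frac1{1+\xi}.$$

Since $p(\xi)$ is increasing, we also regard $m_*$ as a function of $p\ge1$. It is smooth for $p>1$.

**Lemma 3.1** *Let $\xi_1,\dots,\xi_J>0$, with repetitions allowed, satisfy $\sum_j\xi_j\le1/8$. There are distinct $\sigma_1,\dots,\sigma_J\in(0,1)$ and numbers $c_1,\dots,c_J>0$ such that $m(p)=\sum_k c_k^2/(p-\sigma_k^2)$ satisfies*

$$m_*-m(p(\xi))=E(\xi)\prod_{j=1}^J(\xi-\xi_j)^2,\tag{2}$$

*where $E$ is smooth and positive on $[0,1)$.*

**Proof.** Let $a=\prod_j\big((1-\xi_j)/(1+\xi_j)\big)^2$ and $\xi_0=(4+a)/(4-a)$. Sums and products run over $j\geq 1$. Since $1>a\ge1-4\sum_j\xi_j\ge1/2$, we have

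$$\ell:=\xi_0-1-2\sum_j\xi_j\ge\frac27-\frac14>0 .$$

Define

$$W(\xi)=(\xi+\xi_0)\prod_j(\xi-\xi_j)^2,\qquad P(\xi)=(1-\xi)W(\xi),\qquad T(\xi)=\frac{P(-\xi)-P(\xi)}{2\xi}.$$

The polynomial $T$ is even, of degree $2J$, with leading coefficient $\ell$. The choice of $\xi_0$ gives $W(1)=4W(-1)$, and we also have $T(1)=W(-1)$.

For $\omega>0$ we have $T(i\omega)=|P(i\omega)|\sin\psi(\omega)/\omega$, where

$$\psi(\omega)=\arg P(-i\omega)=\arctan\omega-\arctan\frac{\omega}{\xi_0}+2\sum_j\arctan\frac\omega{\xi_j}.$$

Now $\psi(0)=0$, and $\psi(\omega)=J\pi+\ell/\omega+O(\omega^{-3})$ exceeds $J\pi$ for large $\omega$. Hence there are $\kappa_k>0$ with $\psi(\kappa_k)=k\pi$, for $k=1,\dots,J$. The points $\pm i\kappa_k$ account for all the zeros of $T$, so these zeros are simple and $T>0$ on $\mathbb R$. Each level $k\pi$ is thus crossed exactly once, and $\psi'(\kappa_k)>0$.

Consider

$$H(\xi)=\frac32+\frac1{1+\xi}-\frac{W(\xi)}{(1+\xi)T(\xi)}=\frac32+\frac{T(\xi)-\big(P(\xi)+\xi T(\xi)\big)}{(1-\xi^2)T(\xi)}.$$

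Since $P+\xi T$ is the even part of $P$, the function $H$ is even. It is bounded at infinity, and $H(1)=2-W(1)/(2W(-1))=0$. Therefore

$$\frac{H(\xi)}{1-\xi^2}=\sum_k\frac{a_k}{\xi^2+\kappa_k^2}$$

for some numbers $a_k$. Near $i\kappa_k$, the left-hand side differs from $-P/((1-\xi^2)^2T)$ by a bounded function. The formula for $T(i\omega)$ gives $P(i\omega)/T(i\omega)\sim\kappa_k/(\psi'(\kappa_k)(\omega-\kappa_k))$ as $\omega\to\kappa_k$. Hence

$$a_k=\frac{2\kappa_k^2}{(1+\kappa_k^2)^2\,\psi'(\kappa_k)}>0 .$$

Set $\sigma_k^2=\frac12+\frac1{2(1+\kappa_k^2)}$ and $c_k^2=\frac{a_k}{2(1+\kappa_k^2)}$. Then $m(p(\xi))=H(\xi)$, and (2) holds with $E=(\xi+\xi_0)/((1+\xi)T)$. □

### 3.2 The Instances

Let $n=2J+1$. Write $x=(x_0,x',x'')$ and $y=(y_0,y',y'')$, where the primed blocks lie in $\mathbb R^J$, and let $e_0$ be the first unit vector. With the data of Lemma 3.1, define

$$\beta(x,y)=-\frac{x_0y_0}2+\sum_{k=1}^J\Big[(c_kx_0+\sigma_kx'_k)\,y'_k+(c_ky_0+\sigma_ky''_k)\,x''_k\Big],$$

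$$s(x)=2-\|x-e_0\|^2,\qquad B=\{x\mid s(x)\ge0\}.$$

If $n=2J+2$, add one coordinate to $x$ and one to $y$, and add half their product to $\beta$. These coordinates vanish at all the points constructed below and require no other change. Our instance is

$$\min\{x_0+y_0\ \mid\ x\in B,\ y\in B,\ \beta(x,y)\ge1\}.\tag{3}$$

Write $\beta(x,y)=x\cdot My$. The equation $My=0$ forces in turn $y'=0$, $y_0=0$ and $y''=0$, so $M$ is nonsingular. Setting $w=My$, problem (3) is (SRP) with $\Omega=B$, $\Gamma=MB$, $\alpha=1$ and linear $f,g$. The origin is interior to both sets.

Let $\lambda,\mu>0$ with $p=\lambda\mu\ge1$. Since $p>\sigma_k^2$, completing the squares gives

$$\beta+\frac\lambda2s(x)+\frac\mu2s(y)=D(\lambda,\mu,x_0,y_0)-G,\tag{4}$$

where

$$D=-\frac{x_0y_0}2+\frac\lambda2\Big(1+2x_0+(m(p)-1)x_0^2\Big)+\frac\mu2\Big(1+2y_0+(m(p)-1)y_0^2\Big).$$

Here $G$ is a positive definite quadratic form in the deviation of the remaining coordinates from

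$$(x'_k,y'_k)=\frac{c_kx_0}{p-\sigma_k^2}\,(\sigma_k,\lambda),\qquad (x''_k,y''_k)=\frac{c_ky_0}{p-\sigma_k^2}\,(\mu,\sigma_k).\tag{5}$$

Differentiating (4) shows that, at the point (5),

$$s(x)=2\,\partial_\lambda D,\qquad s(y)=2\,\partial_\mu D.\tag{6}$$

Let $D_*$ be obtained from $D$ by replacing $m$ with $m_*$. By (2),

$$D=D_*-\tfrac12(\lambda x_0^2+\mu y_0^2)(m_*-m)\le D_*.\tag{7}$$

We now choose the multipliers as functions of $t=(x_0-y_0)/2$. For $t^2<4/19$, define $\xi=\xi(t)\in[0,1/3)$ by

$$t^2=\frac{2\xi(1+\xi)}{4+\xi-\xi^2}.$$

The right-hand side has positive derivative and equals $4/19$ at $\xi=1/3$. Put

$$\rho=\frac1{1-\xi},\quad r=\frac{\rho-1}t,\quad \lambda(t)=\rho-r,\quad\mu(t)=\rho+r,\quad L=m_*-1,\quad \nu=\frac{2+\xi}{2+2\xi},$$

with $r=0$ at $t=0$. Direct substitution gives

$$\rho^2-r^2=p(\xi),\qquad \frac{t^2}2+\rho Lt^2=\rho-1,\qquad 2\rho t=r(1+Lt^2),\qquad \rho-(\rho-1)L=\nu.\tag{8}$$

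In particular, $\lambda(t),\mu(t)>0$ and $\lambda(t)\mu(t)=p(\xi)\ge1$.

**Lemma 3.2** *For $t^2<4/19$ and every $\tau$,*

$$D_*\big(\lambda(t),\mu(t),\tau+t,\tau-t\big)=1+2\nu\tau+(\rho L-\tfrac12)\tau^2.\tag{9}$$

*If $t\ne0$, then at $(\lambda(t),\mu(t),t,-t)$ we have $\partial_\lambda D_*=\partial_\mu D_*=0$ and $\partial_{x_0}D_*=\partial_{y_0}D_*=\nu$.*

**Proof.** Keeping the multipliers fixed at $\lambda(t),\mu(t)$, for all $\tau$ and $u$ we have

$$D_*(\lambda,\mu,\tau+u,\tau-u)=\frac{u^2}2+\rho(1+Lu^2)-2ru+2\tau(\rho-ruL)+(\rho L-\tfrac12)\tau^2 .$$

At $u=t$, (8) gives (9). At $(u,\tau)=(t,0)$ the derivatives in $u$ and $\tau$ are $0$ and $2\nu$, which gives the derivatives in $x_0$ and $y_0$.

In $\lambda\partial_\lambda D_*-\mu\partial_\mu D_*$ the terms containing $dm_*/dp$ cancel, and what remains is $2\rho t-r(1+Lt^2)=0$. Differentiating the identity $D_*(\lambda(t),\mu(t),t,-t)=1$ therefore yields

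$$0=\dot\lambda\,\partial_\lambda D_*+\dot\mu\,\partial_\mu D_*=\frac{\dot p}{p}\,\lambda\,\partial_\lambda D_* .$$

Since $\dot p\ne0$ for $t\ne0$, both derivatives vanish. □

Let $z(t)$ be the point (5) with $x_0=t$, $y_0=-t$ and multipliers $\lambda(t),\mu(t)$. Let $t_j>0$ be defined by $\xi(t_j)=\xi_j$.

**Theorem 3.1** *Problem (3) belongs to $\mathcal E_n$, with $\gamma^*=0$ and $Z^*=\{z(\pm t_j)\mid j=1,\dots,J\}$. Condition (1) holds at every optimal solution. If some value occurs $k$ times among $\xi_1,\dots,\xi_J$, the order is at least $2k$.*

**Proof.** Take $x,y\in B$ with $x_0+y_0\le0$, and write $x_0=\tau+t$, $y_0=\tau-t$. Since $x_0,y_0\ge1-\sqrt2$, we have $|t|+|\tau|\le\sqrt2-1$. Hence $t^2<4/19$ and $-1/2<\tau\le0$. As $\xi<1/3$, we have $2\nu\ge7/4$ and $0<\rho L-1/2\le7/4$. Then (4), (7) and (9) give

$$\beta(x,y)\le D\le D_*\le1+\tfrac78\tau\le1 .$$

The equality $\beta=1$ requires $\tau=0$, $G=0$, $s(x)=s(y)=0$ and $t^2(m_*-m)=0$. The case $t=0$ is impossible, since it gives $x=0$ and $s(x)=1$. So $(x,y)=z(\pm t_j)$ for some $j$.

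Conversely, at $t=\pm t_j$ the function $m_*-m$ vanishes together with its derivative. Thus $D$ and $D_*$ have the same value and gradient there. By (6) and Lemma 3.2, $z(t)$ satisfies $s(x)=s(y)=0$, and (4) gives $\beta=1$. This identifies $\gamma^*$ and $Z^*$, and $x=y=-e_0/4$ is a low point.

At an optimal solution, differentiating (4) gives

$$\nabla_x\beta=\lambda(x-e_0)+\nu e_0,\qquad\nabla_y\beta=\mu(y-e_0)+\nu e_0.\tag{10}$$

Since $\nu>0$ and $x'\ne0$, the vector $w=\nabla_x\beta$ is not normal to $B$ at $x$. So $x$ does not maximize $wx$ over $B$. Hence (1) holds, and the instance is regular.

Finally, let $\xi_j$ occur $k$ times, and let $t=t_j+\Delta$ with $\Delta\to0$. By (2), (6), (7) and Lemma 3.2, the point $z(t)$ has

$$D=1-O(\Delta^{2k}),\qquad s(x),\,s(y)=O(|\Delta|^{2k-1}).$$

Rescale the nonzero blocks $(x',x'')$ and $(y',y'')$ by factors $1+O(|\Delta|^{2k-1})$ so that $s(x)=s(y)=0$. Then $G=O(\Delta^{4k-2})$, and (4) gives $\beta\ge1-O(\Delta^{2k})$. A step of length $O(\Delta^{2k})$ from $x$ towards the point $x^\circ$ of (1) restores $\beta\ge1$. We obtain a feasible point with objective value $O(\Delta^{2k})$ at distance at least $|\Delta|/2$ from $Z^*$. □

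Taking the $\xi_j$ all distinct, or all equal, proves Theorem 2.1(ii).

## 4 Upper Bounds

The bilinear structure implies that the stationarity equations have high degree in only one variable, the product of two multipliers. This is the reason for the linear bounds.

Map $\Omega$ and $\Gamma$ affinely onto unit balls and apply a singular value decomposition. Up to an additive constant, $wx$ becomes

$$\beta_\theta(x,y)=x\cdot Ay+b\cdot x+c\cdot y,\qquad A=\operatorname{diag}(\sigma_1,\dots,\sigma_n),$$

and $K$ becomes

$$K_\theta=\{(x,y)\mid \|x\|\le1,\ \|y\|\le1,\ d\cdot x+e\cdot y=\gamma\}.$$

We keep $A,d,e$ fixed and treat $\theta=(b,c,\gamma)$ as a parameter. Its value for the given instance is $\theta^*$. Put $N=26n+6$ and consider the system

$$\lambda x=Ay+b-\nu d,\qquad \mu y=Ax+c-\nu e,\qquad x\cdot x=y\cdot y=1,\qquad d\cdot x+e\cdot y=\gamma.\tag{11}$$

We use the multihomogeneous Bézout theorem [13] in the following form. A system of three polynomial equations in three complex unknowns has at most $\operatorname{per}(d_{ij})$ isolated solutions, where $d_{ij}$ bounds the degree of equation $i$ in unknown $j$ and $\operatorname{per}$ is the permanent.

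**Lemma 4.1** *For $\theta$ outside a proper algebraic subset of $\mathbb C^{2n+1}$, system (11) has at most $N$ complex solutions. Moreover, there is a nonzero polynomial $\Pi(\theta,v)$, of degree at most $N$ in $v$, such that $\Pi(\theta,\beta_\theta(x,y))=0$ for every $\theta$ and every solution of (11).*

**Proof.** Let $X$ be the set of complex tuples $(\theta,x,y,\lambda,\mu,\nu)$ satisfying (11). Since the other entries determine $\theta$, the set $X$ is isomorphic to the product of two complex spheres and $\mathbb C^3$. So it is irreducible, of dimension $2n+1$. The subset on which $\lambda\prod_i(\lambda\mu-\sigma_i^2)=0$ has smaller dimension. Hence, for generic $\theta$, the fibre of $X$ over $\theta$ is finite and avoids this subset.

Outside that subset, put $p=\lambda\mu$, $\tilde b=b-\nu d$ and $\tilde c=c-\nu e$. The first two equations of (11) give

$$x_i=\frac{\mu\tilde b_i+\sigma_i\tilde c_i}{p-\sigma_i^2},\qquad y_i=\frac{\lambda\tilde c_i+\sigma_i\tilde b_i}{p-\sigma_i^2},\qquad \lambda x_i^2-\mu y_i^2=\frac{\mu\tilde b_i^2-\lambda\tilde c_i^2}{p-\sigma_i^2}.$$

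The remaining equations are equivalent to

$$\sum_i\frac{p\tilde b_i^2-\lambda^2\tilde c_i^2}{p-\sigma_i^2}=\lambda^2-p,\qquad\sum_iy_i^2=1,\qquad\lambda(d\cdot x+e\cdot y-\gamma)=0 .$$

After substituting $\mu=p/\lambda$ and clearing denominators, their degrees in $(p,\lambda,\nu)$ are at most

$$(n+1,2,2),\qquad(2n,2,2),\qquad(n,2,1).$$

The points of a generic fibre are isolated solutions of this system. Their number is thus at most the permanent, which is $6(n+1)+12n+8n=N$.

If $X$ projects dominantly onto the $\theta$-space, then $\mathbb C(X)$ has degree at most $N$ over $\mathbb C(\theta)$. We take for $\Pi$ the minimal polynomial of $\beta_\theta$, with denominators cleared. Otherwise, any nonzero polynomial in $\theta$ vanishing on the projection will do. □

Let $z^*$ be an isolated optimal solution. Choose an open ball $U$ around it whose closure contains no other optimal solution, and set

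$$V_U(\theta)=\max\{\beta_\theta(z)\mid z\in K_\theta\cap\operatorname{cl}U\}.$$

**Lemma 4.2** *For real $\theta$ near $\theta^*$, the function $V_U$ is continuous, and the maximum is attained at a point of $U$ that solves (11) for some multipliers.*

**Proof.** By Lemma 2.1(a), $K_\theta$ satisfies Slater's condition and varies continuously near $\theta^*$. By Lemma 2.1(b), $z^*$ is the only maximizer at $\theta^*$. So all maximizers lie in $U$ for nearby $\theta$, and $V_U$ is continuous there.

Choose a maximizer $(x,y)$ of largest norm. Suppose $\|x\|<1$, and take $u\ne0$ with $d\cdot u=0$. The points $(x+su,y)$ are admissible for small $|s|$, and $\beta_\theta$ is affine in $s$. They are therefore all maximizers, and some have larger norm, a contradiction. Thus $\|x\|=1$, and likewise $\|y\|=1$. The Karush–Kuhn–Tucker conditions give (11). □

**Proof of Theorem 2.1(i).** Take any finite set of isolated optimal solutions, and choose disjoint balls $U$ around them. For a generic real $\theta$ near $\theta^*$, each ball contains a solution of (11). By Lemma 4.1 there are at most $N$ such balls.

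Now fix $z^*$ and $U$. Let $a$ be a coordinate vector of $\mathbb R^{2n}$ or its opposite, and put

$$v(s)=\max\{\beta_{\theta^*}(z)-\beta_{\theta^*}(z^*)+s\,a\cdot(z-z^*)\mid z\in K_{\theta^*}\cap\operatorname{cl}U\}.$$

Then $v(s)\ge0$. Also $v(s)=o(s)$ as $s\downarrow0$, because the maximizers tend to $z^*$. Up to an affine function of $s$, $v(s)$ equals $V_U(\theta^*+s(a,0))$.

Choose real $\theta_k\to\theta^*$ with $\Pi(\theta_k,\cdot)\not\equiv0$. The polynomials $\Pi(\theta_k+s(a,0),v)$ in $(s,v)$ are nonzero and have bounded degree. By Lemmas 4.1 and 4.2, they vanish at $v=V_U(\theta_k+s(a,0))$ for all large $k$ and all $s$ in a fixed interval $[0,s_0]$. Normalize their coefficients and pass to a convergent subsequence. After an affine change of $v$, we obtain a nonzero polynomial $\tilde\Pi$, of degree at most $N$ in $v$, with $\tilde\Pi(s,v(s))=0$ on $[0,s_0]$.

The function $v$ is semialgebraic. So either it vanishes for small $s$, or $v(s)\sim Cs^r$ with $C>0$ and $r>1$. In the second case, two monomials $s^iv^j$ of $\tilde\Pi$ with different $j$ must have the same order $i+rj$. Thus $r$ is rational with denominator at most $N$, and $r\ge1+1/N$.

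Applying this to all $a$, we find $C>0$ such that, for small $s$ and all $z\in K_{\theta^*}\cap\operatorname{cl}U$,

$$\beta_{\theta^*}(z)-\beta_{\theta^*}(z^*)+s\|z-z^*\|_\infty\le Cs^{1+1/N}.$$

For $z$ near $z^*$, take $s=(\|z-z^*\|_\infty/2C)^N$. This gives

$$\beta_{\theta^*}(z^*)-\beta_{\theta^*}(z)\ge\tfrac12(2C)^{-N}\|z-z^*\|_\infty^{N+1}.$$

If $Z^*$ is finite, compactness extends this to $\operatorname{dist}(z,Z^*)^{N+1}\le C(\alpha-wx)$ on all of $K$. Lemma 2.1 completes the proof. □

## 5 Consequences for the Algorithms

### 5.1 The Stopping Criterion

The algorithms of [1] stop when they have certified $v(OC_\gamma)\le\delta$, where $\gamma$ is the value of the current feasible point. We say that a feasible point $z$ is *$\delta$-accepted* if $v(OC_{F(z)})\le\delta$.

**Corollary 5.1** *Consider the instances in $\mathcal E_n$ that satisfy (1) and have finitely many optimal solutions, and let $\delta\downarrow0$.*

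*(i) Every $\delta$-accepted point is within $O(\delta^{1/(26n+7)})$ of $Z^*$, and within $O(\delta^{1/4})$ in the case of (CDC).*

*(ii) For one such instance there is $c>0$ such that, for every small $\delta$, some $\delta$-accepted point is at distance at least $c\,\delta^{1/(2J)}$ from $Z^*$.*

**Proof.** A $\delta$-accepted point has $F(z)-\gamma^*\le\phi(\delta)-\gamma^*=O(\delta)$. So (i) follows from the estimates proved for Theorem 2.1(i) and Proposition 2.1.

For (ii), take (3) with all $\xi_j$ equal. Lemma 2.1(b) and (c) give $v(OC_\gamma)\le C(\gamma-\gamma^*)$ for $\gamma\ge\gamma^*$. Hence the feasible points built at the end of the proof of Theorem 3.1 are $\delta$-accepted when $\Delta$ is a small multiple of $\delta^{1/(2J)}$. □

Thus Theorem 3.1 of [1] has no counterpart for solutions with an exponent independent of the dimension, even for two ellipsoids.

### 5.2 Local Improvements

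The following scheme has an exact oracle and an ideal local search.

**Algorithm 1** Exact oracle with ideal local search

0. Choose $\gamma^1\ge\gamma^*$; set $k=1$.
1. Compute a global solution $z^k$ of $(OC_{\gamma^k})$; if $v(OC_{\gamma^k})\le0$, stop.
2. Choose *any* point $\hat z^k$ in the connected component of $R(\gamma^k)\cap A_\alpha$ containing $z^k$.
3. Set $\gamma^{k+1}=F(\hat z^k)$ and $k=k+1$; go to 1.

The steps of algorithms $R_1$, $R_2$ and $R_3$ of [1] follow segments in $R(\gamma^k)\cap A_\alpha$, and so does the alternating minimization of [1, Section 5.5]. These methods are therefore instances of Algorithm 1 when they use an exact oracle on $\Omega$ and $\Gamma$.

**Theorem 5.1** *For every $n\ge3$ there is an instance in $\mathcal E_n$, satisfying (1) and with $\gamma^*<0$, on which every run of Algorithm 1 from $\gamma^1=0$ needs at least $J=\lfloor(n-1)/2\rfloor$ iterations to reach $\gamma^*$.*

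We use a standard sensitivity result [14]. Suppose that a parametric program has $C^1$ data and uniformly bounded feasible sets. Suppose also that, at the parameter 0, it has a unique solution, at which the active gradients are linearly independent. Then its optimal value is differentiable at 0, with the same parameter gradient as the Lagrangian.

**Proof.** Take (3) with $\xi_1<\dots<\xi_J$, and put $z_j^\pm=z(\pm t_j)$. By (10), the multiplier of the constraint $x_0+y_0\le0$ at $z_j^\pm$ is $\nu_j=(2+\xi_j)/(2+2\xi_j)$. Thus $1>\nu_1>\dots>\nu_J>0$. Fix $\vartheta\in(0,1)$ with

$$\vartheta<(1-\vartheta)(\nu_j-\nu_{j+1})\quad\text{for all }j<J,$$

and put $g_j=\vartheta^j-1$ for $j=0,\dots,J$.

By (5), the blocks $x'$ of $z_1^+,\dots,z_J^+$ form a Cauchy matrix, up to nonzero scalings of its rows and columns. They are therefore linearly independent. The block $x'$ of $z_j^-$ is the opposite of that of $z_j^+$. Hence some linear function $l$ of $x'$ satisfies $l(z_j^\pm)=\pm g_j$ for $j=1,\dots,J$. Replace the objective function by

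$$F=x_0+y_0+\eta\, l,$$

where $\eta>0$ is small. All $o(\cdot)$ terms below refer to $\eta\to0$.Choose open balls $U_j^\pm$ around the points $z_j^\pm$, with disjoint closures. By compactness, $R(0)\cap A_1$ lies in their union for small $\eta$. So each connected subset of it lies in a single ball.

Since $x',y'\ne0$, the three active constraints of the unperturbed oracle problem have independent gradients at $z_j^\pm$. The sensitivity result gives, uniformly for $g\in[-2,0]$,

$$v_j^\pm(g):=\max\{\beta-1\mid z\in R(\eta g)\cap\operatorname{cl}U_j^\pm\}=\eta\,\nu_j(g\mp g_j)+o(\eta).$$

Consequently, $R(0)\cap A_1$ misses every $U_j^-$, and the least feasible value in $U_j^+$ is $\eta g_j+o(\eta)$. In particular, $\gamma^*=\eta g_J+o(\eta)<0$. The optimal solutions tend to $z_J^+$, so (1) and the low point persist.

We prove by induction that $\gamma^k\ge\eta g_{k-1}-o(\eta)$ for $k=1,\dots,J$. This holds for $k=1$. Suppose it holds for some $k<J$, and write $\gamma^k=\eta g$. Then $v_k^+(g)>0$. Moreover, for $i>k$,

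$$\begin{aligned}\frac{v_k^+(g)-v_i^+(g)}\eta&=(\nu_k-\nu_i)(g-g_k)-\nu_i(g_k-g_i)+o(1)\\&\ge(\nu_k-\nu_{k+1})(1-\vartheta)\vartheta^{k-1}-\vartheta^k-o(1)>0 .\end{aligned}$$

So $z^k\in U_i^+$ for some $i\le k$. The point $\hat z^k$ lies in the same ball, which gives $\gamma^{k+1}\ge\eta g_k-o(\eta)$.

For small $\eta$ we conclude that $\gamma^k>\gamma^*$ for all $k\le J$. □

## 6 Conclusions

For regular instances with two ellipsoids and a linear objective function, passing from (CDC) to (SRP) raises the worst number of isolated optimal solutions from at most two to $\Theta(n)$. When the optimal set is finite, it raises the worst order from at most four to $\Theta(n)$. The Lipschitz condition of [1] prevents neither effect.

These results concern the geometry of the problem and the oracle scheme of [1]. They are not hardness results, since programs with a fixed number of quadratic constraints, one of them ellipsoidal, can be solved approximately in polynomial time [15]. The constant factors in Theorem 2.1 do not match, and we have not proved an upper bound corresponding to Theorem 5.1.
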